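# Sparse Signal Recovery With Gaussian Noise: Sharp Thresholds for Incoherent Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $k$-sparse signal in $\mathbb R^p$ from linear measurements with Gaussian noise, when $k$ and the noise level $\sigma$ are known. Let $\mu$ be the mutual incoherence of the design, let $\gamma=1-(2k-1)\mu$, and let $\phi$ be the smallest Gram eigenvalue over sets of $2k$ columns. Existing guarantees deteriorate like $1/\gamma$ for orthogonal matching pursuit (OMP) and like $\phi^{-1/2}$ for best subset selection. We show that both losses are largely avoidable. For every sequence of designs with $k\mu^2\log p/\phi\to0$, the coefficient size needed for exact support recovery is asymptotically $\sigma(\sqrt{2\log p}+\sqrt{2\log k})$, the same as for an orthonormal design. When $\gamma>0$, and with no lower bound on the coefficients, all coordinates can be estimated with error of order $\sigma\sqrt{\log p}\,(1+(k\gamma)^{-1/2})$. For $k\le\sqrt p$, this order is optimal for the worst design. OMP and best subset selection can miss these thresholds by powers of $k$. Our procedures do not run in polynomial time, but they can be run in quasi-polynomial time when $\gamma\ge1/p$.**

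***Index Terms*—Best subset selection, compressed sensing, minimax threshold, mutual incoherence, orthogonal matching pursuit (OMP), support recovery.**

## I. Introduction

How large must the entries of a sparse signal be before their locations can be found from noisy linear measurements? We consider this question in the model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a fixed matrix whose columns $X_1,\dots,X_p$ have unit length. The signal $\beta$ is $k$-sparse, that is, its support $T$ has at most $k$ elements. We assume $2k\le p$, and we write $X(S)$ for the submatrix with columns in $S$.

The benchmark is an orthonormal design. There, exact recovery of $T$ becomes possible when the nonzero coefficients exceed, to first order,

$$a_0=\sigma\big(\sqrt{2\log p}+\sqrt{2\log k}\big).\tag{2}$$

See Butucea *et al.* (2018). For other designs, the simplest measure of collinearity is the mutual incoherence $\mu=\max_{i\ne j}|\langle X_i,X_j\rangle|$ of Donoho and Huo (2001). By the *Mutual Incoherence Property* (MIP) we mean the condition

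$$\gamma=1-(2k-1)\mu>0.\tag{3}$$

It guarantees noiseless recovery by orthogonal matching pursuit (Tropp, 2004). No weaker bound on $\mu$ guarantees identifiability (Cai, Wang, and Xu, 2010).

Cai and Wang (2011) studied OMP under (3) in the presence of noise. They addressed two tasks: recovering $T$ exactly, and selecting all significant components, but no zero ones, when some coefficients may be small. For the first task they require coefficients of size about $2\sigma\sqrt{2\log p}/\gamma$. Amiraz, Krauthgamer, and Nadler (2021) lowered this to essentially $a_0/\gamma$ and showed that the factor $1/\gamma$ is real for OMP. Near the end of the MIP range this factor is of order $k$ or larger. For best subset selection, the usual sufficient size is of order $\sigma\sqrt{\log p/\phi}$ (see Guo, Zhu, and Fan, 2020), where

$$\phi=\min_{1\le|U|\le2k}\lambda_{\min}\big(X(U)'X(U)\big).$$

These results suggest that poor conditioning must be paid for in signal strength. We show that for incoherent designs this is false over a wide range. There are three main results.

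First, if $k\mu^2\log p/\phi\to0$, then the threshold for exact recovery is $(1+o(1))a_0$. This holds for each such sequence of designs and uniformly over the signals. Since $\phi\ge\gamma$, the result covers the MIP whenever $k\gamma/\log p\to\infty$. It also reaches well beyond the MIP: if $\phi$ is bounded below, it allows $k=o(1/(\mu^2\log p))$ in place of $k=O(1/\mu)$.

Second, under the MIP alone, both tasks of Cai and Wang (2011) can be accomplished at a threshold of order

$$\sigma\sqrt{\log p}\,\Big(1+\frac1{\sqrt{k\gamma}}\Big).$$

For $k\le\sqrt p$, this is the exact order for the worst design. In particular, if $\mu\le1/(2k+1)$, an absolute constant times $\sigma\sqrt{\log p}$ suffices.

Third, the standard methods do not attain these thresholds. On explicit designs OMP loses a factor of order $k$, and best subset selection loses a factor of order $\sqrt k/\log p$.

The reason for these results is that an incoherent design can have very poorly conditioned sparse directions, but it cannot have many essentially different ones. The usual analysis multiplies the worst conditioning by the entropy of all supports. Our procedures keep the two apart.

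Section II describes the procedures, and Section III states their properties and the lower bounds. Section IV discusses related work and limitations. Section V explains the main ideas, and Section VI contains the proofs.

## II. The Procedures

We assume throughout that $\mu>0$ and $\phi>0$. Fix an error probability $\delta\in(0,1)$ and put

$$L=\log(4p/\delta),\qquad \lambda=\sigma\sqrt{2L},\qquad A=X'X-I.$$

Then $X'y=\beta+A\beta+X'\epsilon$. We call $A\beta$ the *interference*. Every entry of $A$ has magnitude at most $\mu$, so $\|Au\|_\infty\le\mu\|u\|_1$ for all $u$.

### A. Selection by Pairwise Comparison

Procedure 1 has one tuning parameter $\alpha>0$. Set

$$\sigma_1=\sigma\sqrt{1+\alpha^2},\qquad \sigma_2=\sigma_1/\alpha,\qquad \theta=\alpha^2\sigma_1\sqrt{2L}/8,\qquad t=\sigma_1\sqrt{2L}+4\theta.$$

- Step 1: Draw $\zeta\sim N(0,\sigma^2I_n)$ independently of $y$. Form $y^{(1)}=y+\alpha\zeta$ and $y^{(2)}=y-\zeta/\alpha$.
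- Step 2: For $|S|\le2k$, let $b_S\in\mathbb R^p$ be the least squares coefficients of $y^{(2)}$ on $X(S)$, extended by zeros. Let $z_S=X'y^{(1)}-Ab_S$.
- Step 3: Call a set $S$ with $|S|\le k$ *stable* if $|z_{S,i}|>t+3\theta$ for all $i\in S$ and $|z_{S,i}|\le t-3\theta$ for all $i\notin S$.
- Step 4: For distinct stable sets $S$ and $\tilde S$, let $U=S\cup\tilde S$ and solve the linear program
$$\rho(S,U)=\min\big\{\|u\|_1:\ u\in\mathbb R^p,\ \|A(b_U-b_S-u)\|_\infty\le\theta\big\}.$$
Say that $S$ *beats* $\tilde S$ if $\rho(S,U)<\rho(\tilde S,U)$.
- Step 5: Return the stable set that beats all other stable sets. If there is none, return $\emptyset$.

Thus a stable set reproduces itself when its fitted interference is removed and the result is thresholded. Of two stable sets, we prefer the one whose interference changes less when the two models are merged.

### B. Estimation Under the MIP

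For an integer $j\ge1$, let $N_j=\lceil2Lj^2\rceil$ and

$$\mathcal V_j=\Big\{\frac{j}{\mu N_j}Aq:\ q\in\mathbb Z^p,\ \|q\|_1\le N_j\Big\}.$$

After scaling, these vectors serve as guesses for the interference. For $h\in\mathbb R^p$, let $s(h)$ have coordinates $\operatorname{sign}(h_i)$ where $|h_i|>\|h\|_\infty/3$, and zero elsewhere. Write $\psi(s)=\|Xs\|_2+\|Xs\|_2^2$. Procedure 2, which requires $\gamma>0$, is as follows.

- Step 1: Run OMP for at most $k$ steps. Each step adds the column most correlated with the residual $r$ and refits by least squares. Stop as soon as $\|X'r\|_\infty\le(1+\mu)\lambda/\gamma$, possibly before the first step. Let the list $\mathcal L$ consist of the fitted coefficient vector, and set $H=8\lambda/\gamma$.
- Step 2: For all $b\in\mathcal L$ and $v\in\mathcal V_8$, form $X'y-Ab-(H/8)v$ and set to zero its coordinates of magnitude at most $H/4$. Replace $\mathcal L$ by the $k$-sparse vectors so obtained, and halve $H$. Repeat this step while $H\ge8\lambda$.
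- Step 3: Accept $b\in\mathcal L$ if $\|X'(y-Xb)\|_\infty\le17\lambda$ and
$$|\langle Xs,y-Xb\rangle|\le22\lambda\,\psi(s)\quad\text{for all } s=s(b-\tilde b),\ \tilde b\in\mathcal L.$$
Return any accepted vector as $\hat\beta$, or zero if there is none.

## III. Thresholds and Properties

Let $\Theta(k,a)$ be the set of $k$-sparse vectors whose nonzero coordinates have magnitude at least $a$. Let $a^*(X,k)$ be the infimum of those $a$ for which some procedure recovers the support of every $\beta\in\Theta(k,a)$ with probability at least $3/4$. The procedure may be randomized and may depend on $X$, $k$, $\sigma$ and $a$. Below, $C$ and $c$ denote positive absolute constants.

### A. Exact Support Recovery

Define

$$\Lambda=\frac{k\mu^2L}{\phi},\qquad \tau=\sqrt{2\log(4p/\delta)}+\sqrt{2\log(4k/\delta)}.$$

The first result is nonasymptotic and does not assume the MIP.

*Theorem 1:* Suppose $\alpha^2\ge15\Lambda^{1/3}$ and $\beta\in\Theta(k,a)$ with

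$$a\ge(1+\alpha^2)^{3/2}\sigma\tau.\tag{4}$$

Then, with probability at least $1-\delta$, the set $T$ is stable and beats every other stable set. In particular, Procedure 1 returns $T$.

Taking $\delta=1/4$ and the smallest permitted $\alpha$ gives

$$a^*(X,k)\le C\sigma\sqrt{\log p}\,\Big(1+\frac{k\mu^2\log p}{\phi}\Big)^{1/2}.\tag{5}$$

When the second term in the parentheses vanishes, the constant can be determined exactly.

*Theorem 2:* Consider any sequence of problems with $p\to\infty$ and $k\mu^2\log p/\phi\to0$. Fix $\eta\in(0,1)$.

1. Take $\delta=1/\log p$ and a fixed $\alpha$ with $(1+\alpha^2)^{3/2}<1+\eta$. Then Procedure 1 returns $T$ with probability tending to one, uniformly over $\Theta(k,(1+\eta)a_0)$.
2. For any sequence of procedures, the worst-case probability of exact recovery over $\Theta(k,(1-\eta)a_0)$ tends to zero.

Consequently $a^*(X,k)/a_0\to1$.

*Remark 1:* The procedure in part 1 needs neither $\mu$ nor $\phi$ as input. Under the MIP, Gershgorin's theorem gives $\phi\ge\gamma$, and $k\mu^2\le1/k$. The hypothesis then follows from the easily checked condition $k\gamma/\log p\to\infty$.

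Procedure 1 searches over all supports. Under the MIP a much shorter search suffices.

*Proposition 1:* Suppose $\gamma>0$ and the conditions of Theorem 1 hold. One can compute a family of at most

$$K=\exp\big\{CL^2\big(\alpha^{-4}+\log(2/\gamma)\big)\big\}$$

sets, using a number of arithmetic operations polynomial in $n$ and $K$, such that Procedure 1 restricted to the stable sets in this family returns $T$ with probability at least $1-2\delta$.

### B. Significant Components

We now allow the nonzero coefficients to be arbitrarily small.

*Theorem 3:* Suppose $\gamma>0$, and let

$$\Delta=140\,\sigma\sqrt{2\log(4p/\delta)}\,\Big(1+\frac1{\sqrt{k\gamma}}\Big).$$

For every $k$-sparse $\beta$, Procedure 2 satisfies $\|\hat\beta-\beta\|_\infty\le\Delta$ with probability at least $1-\delta$. On this event, $\hat T=\{i:|\hat\beta_i|>\Delta\}$ satisfies

$$\{i:|\beta_i|>2\Delta\}\subset\hat T\subset T.$$

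The procedure uses at most $n\exp\{CL^2\log(2/\gamma)\}$ arithmetic operations.

*Remark 2:* If $\mu\le1/(2k+1)$, then $k\gamma\ge2/3$. For a given design, this covers every sparsity allowed by the MIP except possibly the largest. In this range $\|\hat\beta-\beta\|_\infty\le C\sigma\sqrt L$. Since $\hat\beta$ is $k$-sparse, we also have $\|\hat\beta-\beta\|_2^2\le C\sigma^2kL$.

### C. Lower Bounds

We use two designs, each specified by its Gram matrix. One may take $X$ to be the symmetric square root of that matrix.

*The grouped design.* Let $0<\mu<1/(2k-1)$ and $M=\lfloor p/k\rfloor\ge4$. Divide the columns into $M$ groups of size $k$ and at most one smaller group. Distinct columns have inner product $-\mu$ within a group and $\mu$ across groups. The Gram matrix is the sum of $\mu\mathbf 1\mathbf 1'$ and a block diagonal matrix with eigenvalues at least $\gamma$, so it is positive definite.

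*The Walsh design.* Let $N=4^d$ with $d\ge2$, let $p=2N$, and let $0<\phi\le1/2$. Let $W$ be the symmetric orthogonal matrix with entries $N^{-1/2}(-1)^{x\cdot\tilde x}$, for $x,\tilde x\in\mathbb F_2^{2d}$. Set

$$X'X=\begin{pmatrix}I&(1-\phi)W\\(1-\phi)W&I\end{pmatrix}.$$

Here $\mu=(1-\phi)/\sqrt N$. For $k\ge2\sqrt N$, the parameter $\phi$ equals the sparse eigenvalue defined in Section I, as we verify in Section VI.

*Theorem 4:*

1. For the grouped design,
$$a^*(X,k)\ge\frac\sigma2\max\Big\{\sqrt{\log p},\ \sqrt{\frac{\log M}{k\gamma}}\Big\}.$$
2. For the Walsh design with $k=2\sqrt N$,
$$a^*(X,k)\ge c\,\sigma\log p\,\sqrt{k\mu^2/\phi}.$$
3. For the Walsh design and every power of two $k$ with $2\sqrt N\le k\le N$,
$$a^*(X,k)\ge c\,\sigma\sqrt{\log p}\,\sqrt{k\mu^2/\phi}.$$

An estimator with $\ell_\infty$ error below $a/2$ recovers the support on $\Theta(k,a)$. Part 1 therefore shows that Theorem 3, with $\delta=1/4$, has the optimal order when $k\le\sqrt p$.

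Part 2 shows that the second term in (5) cannot be reduced in general, even by removing its logarithm. It also shows that Theorem 2 fails if $k\mu^2\log p/\phi$ is only assumed bounded. By part 3, the second term is correct up to a factor $\sqrt{\log p}$ for sparsities from order $1/\mu$ to order $1/\mu^2$.

The same designs separate our procedures from the standard ones.

*Proposition 2:* Let $k\to\infty$. In each of the following cases there is a signal with exactly $k$ nonzero coordinates, all of magnitude $a$, for which the stated failure has probability tending to one.

1. For the grouped design with $k\le\sqrt p$ and $a\le0.4\,\sigma\sqrt{\log p}/\gamma$, the first column selected by OMP is incorrect.
2. For the Walsh design with $k=2\sqrt N$ and $a\le0.5\,\sigma\sqrt{\log p/\phi}$, the set $T$ does not minimize the residual sum of squares among sets of size $k$.

With $\mu=1/(2k+1)$ in part 1, OMP needs coefficients of order $k\sigma\sqrt{\log p}$, whereas order $\sigma\sqrt{\log p}$ suffices by Theorem 3. With $\phi=(\log p)^2/k$ in part 2, best subset selection needs order $\sigma\sqrt{k/\log p}$, whereas $(1+o(1))a_0$ suffices by Theorem 2.

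## IV. Discussions

Sharp or rate-optimal thresholds for support recovery are known for random designs; see Genovese *et al.* (2012) and Ndaoud and Tsybakov (2020). For fixed designs, Jin, Zhang, and Zhang (2014) treat sparse Gram matrices with randomly placed signals. Candès and Plan (2009) obtain the order $\sigma\sqrt{\log p}$ for incoherent designs with random supports and signs. Theorems 1 and 2 require no randomness in the design or in the signal, and they allow $X(T)$ itself to be nearly singular.

For significant components, the thresholds of Cai and Wang (2011) contain $1/\gamma$ and a further power of $k$. Lounici (2008) obtained $\ell_\infty$ error of order $\sigma\sqrt{\log p}$ under stronger incoherence conditions. Juditsky and Nemirovski (2011) obtained the order $\sigma\sqrt{\log p}/\gamma$ throughout the MIP range, both for $\ell_1$ methods and for a variant of matching pursuit. Our analysis of the initial OMP step is of this known type. Chen *et al.* (2026) study a different question, the number of measurements needed for $\ell_\infty$ recovery.

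Several of our tools are classical. Lemma 1 is Maurey's empirical method (Pisier, 1981), in the $\ell_\infty$ form that Lipton, Markakis, and Mehta (2003) used for quasi-polynomial search. The splitting of a Gaussian observation appears in Nemirovski (2000). Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006). The grouped design extends the simplex example behind the sharpness of the MIP. Counting subspaces in the Walsh system was used by Błasiok *et al.* (2019) for restricted isometry lower bounds. The new ingredients are the comparison rule of Procedure 1, the argument that a competitive rival has a short description, and the count in Lemma 3.

Some questions remain open. We do not know whether these thresholds can be attained in polynomial time under the MIP. When $k\gamma=O(\log p)$, our results give the order of the threshold but not its constant. The numerical constants are large and have not been optimized, so the results describe statistical limits and do not provide a practical replacement for OMP.

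## V. Understanding the Procedures

For $|U|\le2k$, let $B_U:\mathbb R^n\to\mathbb R^p$ map a vector to its least squares coefficients on $X(U)$. Since $\|B_Ux\|_2\le\|x\|_2/\sqrt\phi$,

$$\|AB_Ux\|_\infty\le\mu\|B_Ux\|_1\le\nu\|x\|_2,\qquad \nu=\mu\sqrt{2k/\phi}.\tag{6}$$

So the fitted interference is accurate when $\nu$ is small, even if the fitted coefficient vector has large variance in some directions. This makes it easy to compare $T$ with one rival. A union bound over all rivals would cost a factor of order $\sqrt{k\log p}$. However, a stable set is determined by any sufficiently close approximation to its interference, and few approximations are needed.

*Lemma 1:* For every integer $j\ge1$, $|\mathcal V_j|\le e^{3L^2j^2}$. If $\vartheta>0$ and $\mu\|u\|_1\le j\vartheta$, then $\|Au-\vartheta v\|_\infty\le\vartheta$ for some $v\in\mathcal V_j$.

Suppose $T$ fails to beat a rival, and $\mu\rho(T,U)$ is about $j\theta$. Lemma 1 then places the rival in a family of log-cardinality $O(j^2L^2)$. For each member of this family, such a value of $\rho$ is a Gaussian deviation with exponent of order $j^2\theta^2/(\nu\sigma_2)^2$. Both quantities are quadratic in $j$, so one condition on $\theta$ excludes all scales.

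For Procedure 2, the first point is that the list contains a good vector.

*Lemma 2:* Suppose $\gamma>0$ and $\|X'\epsilon\|_\infty\le\lambda$. Then the final list $\mathcal L$ contains a vector $b^*$ with $\|b^*-\beta\|_\infty\le8\lambda$ and $\operatorname{sign}(b^*_i)\in\{0,\operatorname{sign}(\beta_i)\}$ for all $i$.

The test directions applied to $b^*$ lie in the deterministic set

$$\mathcal S=\big\{s\in\{0,\pm1\}^p:\ \#\{i:\ s_i\ne0,\ s_i\ne\operatorname{sign}(\beta_i)\}\le k\big\}.$$

This set is large, but few of its members are poorly conditioned.

*Lemma 3:* Suppose $\gamma>0$. For every integer $Q\ge1$, at most $(2p+1)^{28Q}$ vectors $s\in\mathcal S$ satisfy $\|Xs\|_2^2\le Q$.

Finally, a sparse error that is hard to see through individual columns is visible through its sign vector.

*Lemma 4:* Suppose $\gamma>0$.

1. If $s\in\{0,\pm1\}^p$ and $|\operatorname{supp}(s)\cup\operatorname{supp}(x)|\le2k$, then $|\langle Xs,Xx\rangle|\le2\|x\|_\infty\|Xs\|_2^2$.
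2. If $h\ne0$ is $2k$-sparse and $\|X'Xh\|_\infty\le\|h\|_\infty/3$, then $s=s(h)$ satisfies
$$\|Xs\|_2^2\ge k\gamma,\qquad \langle Xs,Xh\rangle\ge\|h\|_\infty\|Xs\|_2^2/3.$$

## VI. Proofs

We prove the main results first and the lemmas at the end. We use the following standard facts; see Boucheron, Lugosi, and Massart (2013). A standard normal variable $Z$ satisfies $P(|Z|>x)\le e^{-x^2/2}$. If a $\kappa$-Lipschitz function of a standard normal vector vanishes with probability at least $1/2$, then it exceeds $x>0$ with probability at most $e^{-x^2/(2\kappa^2)}$.

Write $\xi=X'\epsilon$. For every nonempty index set $J$, the Sudakov–Fernique and Poincaré inequalities give

$$\mathbb E\max_{i\in J}\xi_i\ge\sigma\sqrt{1-\mu}\,\big(\sqrt{2\log|J|}-C\big),\qquad \operatorname{Var}\big(\max_{i\in J}\xi_i\big)\le\sigma^2.\tag{7}$$

Note also that $L>2$ and $2p+1\le e^L$.

### A. Proof of Theorem 1

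The vectors $\epsilon^{(m)}=y^{(m)}-X\beta$, $m=1,2$, are jointly Gaussian and uncorrelated. They are therefore independent, with laws $N(0,\sigma_m^2I_n)$. Since $\alpha^3\ge15^{3/2}\sqrt\Lambda\ge56\sqrt\Lambda$ and $\nu L=\sqrt{2\Lambda L}$,

$$\theta=\alpha^3\sigma_2\sqrt{2L}/8\ge7\nu\sigma_2L.\tag{8}$$

We first show that $T$ is stable. Since $b_T=\beta+B_T\epsilon^{(2)}$,

$$z_T=\beta+X'\epsilon^{(1)}-AB_T\epsilon^{(2)}.\tag{9}$$

By (6) and (8), the last term has $\ell_\infty$ norm at most $\theta$, except with probability at most $pe^{-24L^2}\le e^{-L}$. Except with probability $\delta/2$, we also have

$$\|X'\epsilon^{(1)}\|_\infty\le\sigma_1\sqrt{2L},\qquad \max_{i\in T}|X_i'\epsilon^{(1)}|\le\sigma_1\sqrt{2\log(4k/\delta)}.$$

Condition (4) gives $a\ge\sigma_1\tau+\alpha^2\sigma_1\tau>\sigma_1\tau+8\theta$. On these events, therefore,

$$|z_{T,i}|\le\sigma_1\sqrt{2L}+\theta=t-3\theta\quad(i\notin T),\qquad |z_{T,i}|>\sigma_1\sqrt{2L}+7\theta=t+3\theta\quad(i\in T).$$

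Next consider a fixed set $U\supset T$ with $|U|\le2k$. Let $P_T$ be the projection onto the span of $X(T)$, and let $r=(I-P_T)\epsilon^{(2)}$. Then $b_U-b_T=B_Ur$. Hence $\mu\rho(T,U)=F_U(r)$, where

$$F_U(x)=\min\{\mu\|u\|_1:\ \|A(B_Ux-u)\|_\infty\le\theta\}.$$

If $u$ is feasible for $x$, then $u+B_U(\tilde x-x)$ is feasible for $\tilde x$. So $F_U$ is $\nu$-Lipschitz by (6). Moreover, $F_U(r)=0$ when $\|AB_Ur\|_\infty\le\theta$, which has probability at least $1-pe^{-24L^2}\ge1/2$. Gaussian concentration and (8) now give

$$P\big(F_U(r)>0.4j\theta\big)\le e^{-3.9L^2j^2},\qquad j\ge1.\tag{10}$$

Let $\mathcal F_j$ consist of the sets of size at most $k$ that have the form

$$\{i:\ |z_{T,i}+\theta v_i|>t\},\qquad v\in\mathcal V_j.$$

By (9), these families depend only on $\epsilon^{(1)}$ and $P_T\epsilon^{(2)}$, so they are independent of $r$. Condition on them and apply (10) and Lemma 1. Except with probability at most $\sum_{j\ge1}e^{-0.9L^2j^2}\le e^{-L}$,

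$$F_{T\cup S}(r)\le0.4j\theta\quad\text{for all } j\ge1\text{ and all } S\in\mathcal F_j.\tag{11}$$

Thus, with probability at least $1-\delta/2-2e^{-L}\ge1-\delta$, the set $T$ is stable and (11) holds.

On this event, suppose that $T$ fails to beat a stable set $S\ne T$. Put $U=T\cup S$ and $F=F_U(r)$. Let $u_S$ and $u_T$ attain $\rho(S,U)$ and $\rho(T,U)$, and let $u=u_S-u_T$. We have $\rho(S,U)\le\rho(T,U)$ and

$$z_S-z_T=A(b_U-b_S)-A(b_U-b_T).$$

It follows that

$$\mu\|u\|_1\le2F,\qquad \|z_S-z_T-Au\|_\infty\le2\theta.\tag{12}$$

Both sets are stable and they differ, so $\|z_S-z_T\|_\infty>6\theta$. By (12), $2F\ge\|Au\|_\infty>4\theta$. The integer $j=\lceil2F/\theta\rceil$ therefore satisfies $j<2.5F/\theta$, that is, $F>0.4j\theta$.

On the other hand, $\mu\|u\|_1\le j\theta$. By Lemma 1 and (12), some $v\in\mathcal V_j$ satisfies $\|z_S-z_T-\theta v\|_\infty\le3\theta$. Stability of $S$ then implies $S=\{i:|z_{T,i}+\theta v_i|>t\}$. Hence $S\in\mathcal F_j$, which contradicts (11). ∎

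### B. Proof of Theorem 2

With $\delta=1/\log p$ we have $\Lambda\to0$ and $\sigma\tau/a_0\to1$. Part 1 follows from Theorem 1.

For part 2, let $a=(1-\eta)a_0$ and $\beta=a1_T$, where $T$ is uniformly distributed over the sets of size $k$. The average success probability is maximized by the rule that minimizes $\|y-aX1_S\|_2$ over $|S|=k$. Exchanging $i\in T$ for $l\notin T$ strictly lowers this criterion if $\xi_l-\xi_i>a(1-A_{il})$. The rule can therefore succeed only if

$$\max_{l\notin T}\xi_l+\max_{i\in T}(-\xi_i)\le(1+\mu)a.$$

Since $\phi\le1$, the hypothesis forces $\mu\to0$. By (7) and $p-k\ge p/2$, the left side is at least $(1-o(1))a_0$ with probability tending to one, uniformly in $T$. The average success probability of every procedure thus tends to zero. ∎

### C. Proof of Theorem 3

If $\lceil\|Xs\|_2^2\rceil=Q$, then $\psi(s)\ge\sqrt Q\,\|Xs\|_2$. Hence

$$P\big(|\langle Xs,\epsilon\rangle|>6\lambda\psi(s)\big)\le e^{-36LQ}.$$

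By Lemma 3, the sum of these probabilities over $\mathcal S$ is at most $\sum_{Q\ge1}e^{-8LQ}\le\delta/4$. So, with probability at least $1-\delta/2$,

$$\|\xi\|_\infty\le\lambda\quad\text{and}\quad|\langle Xs,\epsilon\rangle|\le6\lambda\psi(s)\ \text{ for all } s\in\mathcal S.\tag{13}$$

Assume (13), and let $b^*$ be given by Lemma 2. We check that $b^*$ is accepted. The vector $x=\beta-b^*$ is supported on $T$, and $k\mu\le1$. Therefore

$$\|X'(y-Xb^*)\|_\infty\le(1+k\mu)\,8\lambda+\lambda\le17\lambda.$$

Let $s=s(b^*-\tilde b)$ with $\tilde b\in\mathcal L$. If $s_i\ne0$ and $\tilde b_i=0$, then $s_i=\operatorname{sign}(b_i^*)=\operatorname{sign}(\beta_i)$. As $\tilde b$ is $k$-sparse, $s\in\mathcal S$, and so $|\operatorname{supp}(s)\cup T|\le2k$. Part 1 of Lemma 4 and (13) give

$$|\langle Xs,y-Xb^*\rangle|\le16\lambda\|Xs\|_2^2+6\lambda\psi(s)\le22\lambda\psi(s).$$

Now let $h=b^*-\hat\beta$ and $s=s(h)$. Both $b^*$ and $\hat\beta$ are accepted, and $s(-h)=-s$. Subtracting their residuals yields

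$$\|X'Xh\|_\infty\le34\lambda,\qquad \langle Xs,Xh\rangle\le44\lambda\psi(s).$$

Either $\|h\|_\infty\le102\lambda$, or part 2 of Lemma 4 applies and gives

$$\|h\|_\infty\le132\lambda\big(1+\|Xs\|_2^{-1}\big)\le132\lambda\big(1+(k\gamma)^{-1/2}\big).$$

Adding $\|b^*-\beta\|_\infty\le8\lambda$ proves the error bound, and the inclusions for $\hat T$ follow.

Step 2 runs at most $\log_2(2/\gamma)$ times. Each run multiplies the size of the list by at most $|\mathcal V_8|\le e^{192L^2}$. Step 3 examines pairs of list members, which gives the operation count. ∎

### D. Proof of Theorem 4

We use Fano's inequality in the following form. Suppose $m\ge4$ signals $\beta^1,\dots,\beta^m$ have distinct supports, and one procedure recovers each support with probability at least $3/4$. For any $\beta^0$, put $D=\max_i\|X(\beta^i-\beta^0)\|_2^2$. Then $\frac34\log m\le D/(2\sigma^2)+\log2$, and hence

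$$D\ge\tfrac12\sigma^2\log m.\tag{14}$$

For part 1, the coordinate signals $ae_1,\dots,ae_p$ with $\beta^0=0$ give $a^2\ge\frac12\sigma^2\log p$. Next take $a$ times the indicators of the $M$ full groups, with $\beta^0=\beta^1$. Then

$$D=a^2\big\{2k(1-(k-1)\mu)-2k^2\mu\big\}=2k\gamma a^2,$$

and (14) gives the other bound.

The Gram matrix of the Walsh design has eigenvalues $\phi$ and $2-\phi$. For $f\in\mathbb R^N$, the vector $h=(f,-Wf)$ satisfies

$$X'Xh=\phi h,\qquad \|Xh\|_2^2=2\phi\|f\|_2^2.\tag{15}$$

If $f$ is the indicator of a coset of a subspace $V\subset\mathbb F_2^{2d}$, then $Wf$ has magnitude $|V|/\sqrt N$ on $V^\perp$ and vanishes elsewhere. In particular, $h$ has $2\sqrt N$ nonzero coordinates when $\dim V=d$. This verifies that the sparse eigenvalue is $\phi$.

For part 2, take $\beta^0=0$ and the signals

$$\beta^V=a(1_V,-1_{V^\perp}),\qquad \dim V=d.\tag{16}$$

The graphs of linear maps from $\mathbb F_2^d$ to itself provide $2^{d^2}$ such subspaces. By (15), $D=\phi ka^2$, so $a^2\ge\sigma^2d^2\log2/(2k\phi)$. The claim follows because $d\ge c\log p$ and $k\mu^2\le4/k$.

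For part 3, fix $V$ with $|V^\perp|=k/2$. Then $|V|=2N/k\le\sqrt N\le k/2$. Let $\beta^0=(0,2a1_{V^\perp})$, and consider the signals $\beta^0+a(f,-Wf)$, where $f$ ranges over the indicators of the $k/2$ cosets of $V$. Since $\|Wf\|_\infty\le1$, they lie in $\Theta(k,a)$. Their supports are distinct, and $D=4\phi a^2N/k$. Thus $a^2\ge\sigma^2k\log(k/2)/(8\phi N)$. The claim follows from $\mu^2\le1/N$ and $k/2\ge\sqrt N$. ∎

### E. Proofs of the Propositions

*Proof of Proposition 1:* Compute the list $\mathcal L$ of Procedure 2, and let $j=\lceil8\lambda/\theta\rceil\le\lceil64/\alpha^2\rceil$. Take all sets of size at most $k$ that have the form

$$\{i:\ |(X'y-Ab-\theta v)_i|>\lambda+\theta\},\qquad b\in\mathcal L,\ v\in\mathcal V_j.$$

Lemma 1 and the bound on $|\mathcal L|$ in Section VI-C give the stated size and cost.

With probability at least $1-\delta/2$, we have $\|\xi\|_\infty\le\lambda$ and $\max_{i\in T}|\xi_i|\le\sigma\tau-\lambda$. On this event, Lemma 2 gives $\mu\|\beta-b^*\|_1\le8\lambda\le j\theta$. By Lemma 1, for some $v\in\mathcal V_j$, the vector $X'y-Ab^*-\theta v$ is within $\theta$ of $\beta+\xi$ in every coordinate. Since $a>\sigma\tau+2\theta$, the corresponding set is $T$. On the event of Theorem 1, $T$ wins within every family that contains it. ∎

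*Proof of Proposition 2:* For part 1, let $T$ be a full group and $\beta=a1_T$. Then $X_i'y=(k\mu+\gamma)a+\xi_i$ for $i\in T$, and $X_l'y=k\mu a+\xi_l$ for $l\notin T$. The first selection is incorrect if

$$\max_{l\notin T}\xi_l-\max_{i\in T}|\xi_i|>\gamma a.$$

Here $\mu\to0$ and $k\le\sqrt p$. By (7) and a union bound on $T$, the left side is at least $(\sqrt2-1-o(1))\sigma\sqrt{\log p}$ with probability tending to one. This suffices because $\sqrt2-1>0.4$.

For part 2, take a signal of the form (16). Then

$$\|P_Ty\|_2\le a\sqrt{k\phi}+\|P_T\epsilon\|_2\le(0.5+o_P(1))\,\sigma\sqrt{k\log p}.$$

By (15), the correlations $X_l'y$ for the $N-\sqrt N$ columns of the first block outside $T$ are independent $N(0,\sigma^2)$ variables. The number that exceed $\sigma\sqrt{(\log N)/2}$ is binomial with mean $N^{3/4-o(1)}$. It is therefore at least $k$ with probability tending to one. Any $k$ such columns are orthonormal, so the projection of $y$ onto their span has norm at least $\sigma\sqrt{k(\log N)/2}$. With probability tending to one, this exceeds $\|P_Ty\|_2$. ∎

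### F. Proofs of the Technical Lemmas

*Proof of Lemma 1:* An integer vector with $\|q\|_1\le N_j$ is a sum of $N_j$ elements of $\{0,\pm e_1,\dots,\pm e_p\}$. Hence $|\mathcal V_j|\le(2p+1)^{N_j}\le e^{3L^2j^2}$.

Let $Y$ equal $\operatorname{sign}(u_i)e_i$ with probability $\mu|u_i|/(j\vartheta)$, and zero with the remaining probability. Let $q$ be the sum of $N_j$ independent copies of $Y$, and set $v=jAq/(\mu N_j)$. Then $\mathbb Ev=Au/\vartheta$, and each coordinate of $v$ is an average of $N_j$ independent variables in $[-j,j]$. Hoeffding's inequality gives

$$P(\|v-Au/\vartheta\|_\infty>1)\le2pe^{-N_j/(2j^2)}\le2pe^{-L}<1.$$

Some realization of $v$ therefore has the required property. ∎

*Proof of Lemma 2:* Suppose the current OMP fit $b$ is supported in $T$. Put $h=\beta-b$ and $R=\|h\|_\infty$. From $X'r=h+Ah+\xi$ we obtain

$$\|X'r\|_\infty\ge(1-(k-1)\mu)R-\lambda,\qquad \max_{l\notin T}|X_l'r|\le k\mu R+\lambda.$$

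If a column outside $T$ attains the largest correlation, then $\gamma R\le2\lambda$. In that case

$$\|X'r\|_\infty\le\lambda(2k\mu+\gamma)/\gamma=(1+\mu)\lambda/\gamma,$$

and OMP stops. Hence OMP selects only columns in $T$, and its stopping rule is met within $k$ steps. At that time,

$$(1-(k-1)\mu)R\le\lambda(1+\mu+\gamma)/\gamma=2\lambda(1-(k-1)\mu)/\gamma,$$

so $R\le2\lambda/\gamma$.

Now suppose that, at the start of a run of Step 2, some $b\in\mathcal L$ is supported in $T$ and satisfies $\|\beta-b\|_\infty\le H$. Then $\mu\|\beta-b\|_1\le H$. By Lemma 1, some $v\in\mathcal V_8$ satisfies $\|A(\beta-b)-(H/8)v\|_\infty\le H/8$. The vector $z=X'y-Ab-(H/8)v$ obeys

$$\|z-\beta\|_\infty\le H/8+\lambda\le H/4.$$

Every coordinate that survives thresholding at $H/4$ lies in $T$ and has the correct sign. The thresholded vector is thus $k$-sparse, and its error is at most $H/2$. Step 2 runs at least once and ends with $H<8\lambda$, so the lemma follows by induction. ∎

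*Proof of Lemma 3:* Let $x$ be an integer vector with $m\le2k$ nonzero coordinates. By Gershgorin's theorem and the MIP,

$$\|Xx\|_2^2\ge m(1-(m-1)\mu)\ge\frac{m(2k-m)}{2k}\ge\frac12\min\{m,2k-m\}.\tag{17}$$

A Hamming ball of radius $m$ in $\{0,\pm1\}^p$ has at most $(2p+1)^m$ elements. Every member of $\mathcal S$ is $2k$-sparse, so the lemma is immediate if $k\le14Q$. Assume $k>14Q$.

By (17), a vector $s\in\mathcal S$ with $\|Xs\|_2^2\le Q$ has either at most $2Q$ or at least $2k-2Q$ nonzero coordinates. There are at most $(2p+1)^{2Q}$ vectors of the first kind.

A vector of the second kind agrees with $\operatorname{sign}(\beta)$ on at least $k-2Q$ coordinates of $T$, so it disagrees on at most $2Q$ of them. Its support has between $k-2Q\ge12Q+1$ and $k$ elements outside $T$. Classify these vectors by the $12Q+1$ smallest such elements. There are at most $p^{13Q}$ classes.

If $s$ and $\tilde s$ are in the same class, they differ in at most

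$$4Q+2k-(12Q+1)<2k-8Q$$

coordinates. Also $\|X(s-\tilde s)\|_2^2\le4Q$. By (17), they differ in at most $8Q$ coordinates. The total count is therefore at most

$$(2p+1)^{2Q}+p^{13Q}(2p+1)^{8Q}\le(2p+1)^{28Q}.$$

∎

*Proof of Lemma 4:* Let $S=\operatorname{supp}(s)$, $m=|S|$, $w=2k-m$ and $g=X'Xs$. Then

$$s_ig_i\ge1-(m-1)\mu=\gamma+w\mu>0\quad(i\in S),\qquad |g_i|\le m\mu\quad(i\notin S).$$

Consequently

$$\|Xs\|_2^2=\sum_{i\in S}|g_i|\ge m\gamma+mw\mu.\tag{18}$$

In part 1, $x$ has at most $w$ nonzero coordinates outside $S$. Hence

$$|\langle g,x\rangle|\le\|x\|_\infty\big(\|Xs\|_2^2+mw\mu\big)\le2\|x\|_\infty\|Xs\|_2^2.$$

For part 2, normalize $\|h\|_\infty=1$. Considering a coordinate with $|h_i|=1$ gives $1/3\ge1+\mu-\mu\|h\|_1$. Since $1+\mu>2k\mu$, it follows that $\|h\|_1\ge4k/3$. Outside $S$, the vector $h$ has at most $w$ nonzero coordinates, each of magnitude at most $1/3$. Therefore

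$$\sum_{i\in S}\Big(|h_i|-\frac13\Big)\ge\|h\|_1-\frac{2k}3\ge\frac{2k}3\ge\frac m3.$$

The sum is at most $2m/3$, so $m\ge k$. Then (18) gives $\|Xs\|_2^2\ge k\gamma$. Finally,

$$\langle g,h\rangle\ge\frac13\sum_{i\in S}|g_i|+w\mu\sum_{i\in S}\Big(|h_i|-\frac13\Big)-\frac{mw\mu}3\ge\frac13\|Xs\|_2^2.$$

∎
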